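\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of Adaptive Rejection of Hybrid Sinusoidal Disturbances for Stable Linear Plants with Periodic Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang, Stewart, Ioannou, and Gu recently proposed an adaptive output feedback controller for a known, stable linear plant that jumps periodically and is driven by unknown sinusoids with phase jumps. Their main theorem gives bounded signals and an output that tends to zero. It requires that the hybrid regulator equations be solvable, that two matrix pairs be observable, that the compensator orders be large enough, and that the projection ball of the adaptive law contain a rejecting parameter vector. We give a short, self-contained proof for the same controller under the same hypotheses. First, rejecting parameters are found by writing down one closed-loop trajectory with zero output, so the steady-state response to general gains is never computed. Second, one use of the product rule replaces the hybrid swapping lemma and its operator expansions. Third, a completion of squares compares the adaptive loop with every constant-parameter loop whose parameters lie in the ball. The resulting bound on the output energy needs none of the solvability, observability, or order conditions, and convergence follows by comparing with a rejecting loop.
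\end{abstract}

\begin{IEEEkeywords}
Adaptive control, hybrid linear systems, output regulation, least squares.
\end{IEEEkeywords}

\section{Introduction}

A robot that walks on a moving deck is pushed by the deck between footfalls, and its state is reset at each footfall. With a reduced-order model and a fixed step period, keeping it on course becomes a regulation problem for a linear system with periodic jumps and unknown sinusoidal disturbances. Chang, Stewart, Ioannou, and Gu~\cite{CSIG} posed the problem in this form, designed an adaptive controller for it, and tested the controller on a humanoid. Their convergence theorem~\cite[Thm.~3]{CSIG} is the subject of this paper.

When the disturbance model is known, linear regulator theory~\cite{Francis} has been carried over to systems with periodic jumps~\cite{MT,CGMS}. The regulator in~\cite{dCGS}, for example, has a jump unit that reinitializes a flow unit in every period. For plants without jumps, \cite{JI,SI} treat unknown frequencies by robust adaptive control, and \cite{LW} identifies them from a residual that is independent of the input. Parameter estimation for hybrid systems is analyzed in~\cite{SMLS,JDS} under persistence of excitation. The theorem of~\cite{CSIG} allows jumps, unknown frequencies, and output feedback together, with no excitation hypothesis on the regressor. We know of no proof other than the original one.

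That proof has three stages. A steady-state lemma is applied to four systems, and the responses to general gains are matched to the desired inputs. A hybrid swapping lemma is then derived by expanding the controller output in nested sum and integral operators and invoking classical swapping lemmas three times. Finally, the eigenvalues of the covariance matrix are bounded on both sides, and a Lyapunov argument is applied to a steady-state regression.

In this paper we prove the theorem with much less calculation. The plant is known and stable, the events are periodic, and the hypotheses are those of~\cite{CSIG}: conditions (C1)--(C3) of Section~\ref{sec:const} and a projection ball that contains a rejecting parameter vector. The proof is shortened in three ways.
\begin{enumerate}
\item We exhibit a single trajectory with zero output and let stability attract all others to it (Theorem~\ref{thm:const}). The steady-state lemma and the diagonalization of the compensator dynamics drop out.
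\item We treat the flow and jump parameters with one filter. The swapping error then obeys a stable hybrid system with no input at the jumps, namely~\eqref{eq:zeta}, and no swapping lemma is needed.
\item We compare the adaptive law with an arbitrary constant parameter vector in the ball (Lemma~\ref{lem:law}). This step uses neither an exact regression nor a uniform lower bound on the covariance. It yields an energy bound that is valid even when rejection is impossible (Theorem~\ref{thm:main}).
\end{enumerate}

The tools are classical, and our contribution is to show that they suffice. The controller, the theorem, and the Lyapunov function are those of~\cite{CSIG}. We also keep one of its algebraic steps, a functional observer construction in the manner of Luenberger~\cite{Luen}, which we reprove as Lemma~\ref{lem:obs}. Arguing from an invariant zero-output trajectory is standard in regulator theory~\cite{Francis,MT}. The filter identity is the state-space form of Morse's swapping lemma~\cite{Morse}, familiar from adaptive observers~\cite{Kreis,KKK,Zhang}, and related hybrid filters appear in~\cite{SMLS,JDS}. Comparison with an arbitrary fixed parameter comes from the worst-case analysis of adaptive filters~\cite{CLW,HSK,HK}. The treatment of the projection follows~\cite{IS}.

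Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:const} treats constant parameters and Section~\ref{sec:adapt} the adaptive loop. Section~\ref{sec:disc} examines the hypotheses, and Section~\ref{sec:concl} concludes. The proofs are collected in the appendices.

\section{Preliminaries and Notation}
\label{sec:prelim}

Events occur at times $0<t_1<t_2<\cdots$ with $t_{k+1}-t_k=T$, and the $k$th phase is $I_k=(t_k,t_{k+1})$. The values of a signal just before and after an event are written $s^-$ and $s^+$. Signals are absolutely continuous between events, and differential equations hold almost everywhere. The Euclidean norm and its induced norm are $|\cdot|$, and $\|s\|_t^2=\int_0^t|s|^2$.

The hybrid linear system
\begin{equation}\label{eq:hyb}
\dot s=M_cs+a(t),\qquad s(t_k^+)=M_ds(t_k^-)+b_k
\end{equation}
is \emph{stable} if its monodromy matrix $M_de^{M_cT}$ is Schur. Its transition matrix is a power of the monodromy matrix between two bounded factors. For a stable system, variation of constants therefore gives $c,\rho>0$ such that
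\begin{multline}\label{eq:voc}
|s(t)|\le c\Big(e^{-\rho t}|s(0)|+\int_0^te^{-\rho(t-\tau)}|a(\tau)|\,d\tau\\
+\sum_{t_k\le t}e^{-\rho(t-t_k)}|b_k|\Big).
\end{multline}
We use three consequences, the last of which follows from Young's convolution inequality.
\begin{itemize}
\item[(S1)] Bounded inputs give a bounded state.
\item[(S2)] Two solutions with the same inputs approach each other exponentially.
\item[(S3)] If all $b_k=0$, then $\|s\|_t\le c'(|s(0)|+\|a\|_t)$ with $c'$ independent of $t$.
\end{itemize}
If $M_c$ and $M_d$ are block upper triangular, then so is the monodromy matrix, and stability can be checked on the diagonal blocks.

A pair $(F,H)$ is in \emph{observable canonical form} of order $m$, with polynomial $f(\lambda)=\lambda^m+f_1\lambda^{m-1}+\dots+f_m$, if it acts on vectors $\eta=(\eta_1,\dots,\eta_m)$ with $m$ blocks of equal size by
\begin{equation}\label{eq:canon}
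(F\eta)_i=\eta_{i+1}-f_i\eta_1,\qquad H\eta=\eta_1,
\end{equation}
where $\eta_{m+1}=0$.

\section{Problem Formulation}
\label{sec:problem}

The plant state $x\in\mathbb R^{n_x}$ and the disturbance state $w\in\mathbb R^{n_w}$ obey
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=A_cx+B_cu_c+P_cw, & \dot w&=S_cw,\\
x^+&=A_dx^-+B_du_d^-+P_dw^-, & w^+&=S_dw^-,\\
y&=Cx+Qw,
\end{aligned}
\end{equation}
with $w(0)\ne0$. The controller knows $A_c,A_d,B_c,B_d,C$ and the event times, and it measures only $y$. The goal is $y(t)\to0$. Throughout we assume the following.
\begin{itemize}
\item[(A1)] $A_de^{A_cT}$ is Schur, $A_c$ and $S_c$ have no common eigenvalue, $S_c$ is skew-symmetric, and $S_d$ is orthogonal.
\end{itemize}
Thus $|w(t)|$ is constant. This covers the hybrid sinusoids of~\cite{CSIG}, for which
\begin{align*}
S_c&=\diag\big(0,\omega_1R(\pi/2),\dots,\omega_{n_\omega}R(\pi/2)\big),\\
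S_d&=\diag\big(1,R(\varphi_1),\dots,R(\varphi_{n_\omega})\big),
\end{align*}
with $R(\varphi)$ the planar rotation through $\varphi$.

The hybrid regulator equations of~\cite{CSIG}, in the unknowns $(\Pi_c,\Psi_c,\Psi_d)$, are
\begin{equation}\label{eq:reg}
\begin{aligned}
\Pi_cS_c&=A_c\Pi_c+B_c\Psi_c+P_c,\\
\Pi_cS_d&=A_d\Pi_c+B_d\Psi_d+P_d,\\
0&=C\Pi_c+Q.
\end{aligned}
\end{equation}
They say that $x=\Pi_cw$ solves~\eqref{eq:plant} with $y=0$ when $u_c=\Psi_cw$ and $u_d^-=\Psi_dw^-$. The adaptive theorem takes their solvability as a hypothesis, so we do not discuss their necessity.

\section{Output Feedback with Constant Parameters}
\label{sec:const}

This section recalls the controller and shows that some constant choice of its gains rejects the disturbance.

\subsection{The controller}

\textbf{Observer:} A disturbance-free copy of the plant produces the residual $d$:
\begin{equation}\label{eq:obs}
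\begin{gathered}
\dot{\hat x}=A_c\hat x+B_cu_c,\qquad \hat x^+=A_d\hat x^-+B_du_d^-,\\
d=y-C\hat x.
\end{gathered}
\end{equation}

\textbf{Compensators:} The continuous phase, jump, and discrete phase compensators are
\begin{equation}\label{eq:comp}
\begin{aligned}
\dot\eta_c&=F_c\eta_c+G_cd, & \eta_c^+&=\eta_c^-+H_j\eta_j^-,\\
\dot\eta_j&=0, & \eta_j^+&=F_j\eta_j^-+G_jd^-,\\
\dot\eta_d&=0, & \eta_d^+&=F_d\eta_d^-+G_dd^-,\\
u_c&=H_c\eta_c, & u_d&=H_d\eta_d.
\end{aligned}
\end{equation}
The vector $\theta$ lists the entries of the gains $(G_c,G_j,G_d)$. The other matrices are fixed as follows.
\begin{itemize}
\item[(A2)] $(F_c,H_c)$, $(F_j,H_j)$, and $(F_d,H_d)$ are in observable canonical form, of orders $m_c$, $m_j$, and $m_d$. The matrix $F_c$ is Hurwitz, and $F_j$ and $F_d$ are Schur.
\end{itemize}

\subsection{Controller analysis}

By (A1), the equation $E_cS_c=A_cE_c+P_c$ has a unique solution. Put $P_0=P_d+A_dE_c-E_cS_d$ and $Q_0=CE_c+Q$. Subtracting~\eqref{eq:obs} from~\eqref{eq:plant} shows that $\tilde e=x-\hat x-E_cw$ satisfies
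\begin{equation}\label{eq:e}
\dot{\tilde e}=A_c\tilde e,\quad \tilde e^+=A_d\tilde e^-+P_0w^-,\quad d=C\tilde e+Q_0w.
\end{equation}
In particular, $d$ does not depend on the control inputs.

The samples $w_k=w(t_k^+)$ obey $w_{k+1}=Sw_k$, where $S=S_de^{S_cT}$ is orthogonal. Since $A_de^{A_cT}$ is Schur, the equation
\begin{equation}\label{eq:Pie}
\Pi_eS=A_de^{A_cT}\Pi_e+P_0e^{S_cT}
\end{equation}
has a unique solution. Put $Q_e=Ce^{A_cT}\Pi_e+Q_0e^{S_cT}$. In this notation, the conditions of~\cite[Thm.~2]{CSIG} read as follows.
\begin{itemize}
\item[(C1)] The equations~\eqref{eq:reg} have a solution.
\item[(C2)] $m_c\ge n_x+n_w$, $m_j\ge n_w$, and $m_d\ge n_w$.
\item[(C3)] $(S,Q_e)$ and $(\diag(A_c,S_c),[\,C\ \ Q_0\,])$ are observable.
\end{itemize}
We call a constant $\theta$ \emph{rejecting} if the loop~\eqref{eq:plant}, \eqref{eq:obs}, \eqref{eq:comp} has $y(t)\to0$.

\begin{theorem}[Constant Parameters]\label{thm:const}
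Assume (A1) and (A2).
\begin{itemize}
\item[(a)] For each constant $\theta$, all signals are bounded, and any two trajectories with the same $w$ approach each other exponentially. If $\theta$ is rejecting, then $y$ decays exponentially.
\item[(b)] Under (C1)--(C3) there is a rejecting vector $\theta^*$. For this vector, $u_c-\Psi_cw$ and $u_d(t_k^-)-\Psi_dw(t_k^-)$ also tend to zero.
\end{itemize}
\end{theorem}
\textit{Proof: see Appendix~\ref{app:const}.}

Two consequences are used below. (1) Whether $\theta$ is rejecting does not depend on the initial plant and controller states. (2) The output of a rejecting loop has finite energy.

\section{Adaptive Output Feedback}
\label{sec:adapt}

We now replace $\theta$ in~\eqref{eq:comp} by an estimate $\hat\theta(t)$ that is continuous across events.

\subsection{The controller as a system driven by its parameters}

With $z=(\hat x,\eta_c,\eta_j,\eta_d)$, equations~\eqref{eq:obs} and~\eqref{eq:comp} become
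\begin{equation}\label{eq:z}
\begin{gathered}
\dot z=\bar A_cz+D_c\hat\theta,\qquad z^+=\bar A_dz^-+D_d^-\hat\theta,\\
y=d+\bar Cz.
\end{gathered}
\end{equation}
Here $\bar Cz=C\hat x$, and the matrices $D_c(t)$ and $D_d(t)$, which are linear in $d(t)$, are defined by
\[
D_c\theta=(0,G_cd,0,0),\qquad D_d\theta=(0,0,G_jd,G_dd).
\]
The constant matrices $\bar A_c$ and $\bar A_d$ are block upper triangular. The diagonal blocks of their monodromy matrix are $A_de^{A_cT}$, $e^{F_cT}$, $F_j$, and $F_d$, so~\eqref{eq:z} is stable.

\subsection{The regressor}

Placing the two regressor filters of~\cite{CSIG} side by side gives the single filter
\begin{equation}\label{eq:Z}
\begin{gathered}
\dot Z=\bar A_cZ+D_c,\qquad Z^+=\bar A_dZ^-+D_d^-,\\
Z(0)=0,\qquad \phi^T=-\bar CZ.
\end{gathered}
\end{equation}
For a constant $\theta$, the vector $Z\theta$ solves~\eqref{eq:z} with $\hat\theta\equiv\theta$. Hence
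\begin{equation}\label{eq:ytheta}
y_\theta=d-\phi^T\theta
\end{equation}
is exactly the output of the constant-parameter loop that starts from $z(0)=0$ and the same $\tilde e(0)$.

For the time-varying estimate, put $p=d-\phi^T\hat\theta$ and $\zeta=z-Z\hat\theta$. The terms $D_c\hat\theta$ and $D_d^-\hat\theta$ cancel between~\eqref{eq:z} and~\eqref{eq:Z}, and the product rule leaves
\begin{equation}\label{eq:zeta}
\dot\zeta=\bar A_c\zeta-Z\dot{\hat\theta},\qquad \zeta^+=\bar A_d\zeta^-,\qquad y=p+\bar C\zeta.
\end{equation}

\subsection{The adaptive law}

The law of~\cite{CSIG} is the modified least-squares algorithm of~\cite{SGM}, in continuous time and with projection onto a ball of radius $\theta_m$. With $\nu=1+\tr(\phi^TK\phi)$ and $v=\alpha K\phi p/\nu$, it is
\begin{align}
\dot K&=-\alpha K\phi\phi^TK/\nu+\gamma K+\beta I-\delta K^2,\label{eq:K}\\
\dot{\hat\theta}&=v-\mu K\hat\theta.\label{eq:theta}
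\end{align}
Here $\mu=\hat\theta^Tv/(\hat\theta^TK\hat\theta)$ if $|\hat\theta|\ge\theta_m$ and $\hat\theta^Tv>0$, and $\mu=0$ otherwise. Neither $K$ nor $\hat\theta$ jumps. Let $\bar\sigma$ be the positive root of $\delta\bar\sigma^2=\gamma\bar\sigma+\beta$.
\begin{itemize}
\item[(A3)] The constants $\alpha,\beta,\gamma,\delta,\theta_m$ are positive, $|\hat\theta(0)|\le\theta_m$, and $K(0)$ is symmetric with $0<K(0)\le\bar\sigma I$.
\end{itemize}

\begin{lemma}[Comparison with a Constant Parameter]\label{lem:law}
Assume (A3), and let $d$ and $\phi$ be bounded and piecewise continuous. Then
\begin{equation}\label{eq:bounds}
0<K\le\bar\sigma I,\qquad|\hat\theta|\le\theta_m,\qquad|\dot{\hat\theta}|\le\alpha\sqrt{\bar\sigma}\,|p|,
\end{equation}
and for all $t\ge0$ and all $|\theta|\le\theta_m$,
\begin{equation}\label{eq:regret}
\int_0^t\frac{|p|^2}{\nu}\le\|y_\theta\|_t^2+\frac{4\theta_m^2}{\alpha}\,|K(0)^{-1}|.
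\end{equation}
\end{lemma}
\textit{Proof: see Appendix~\ref{app:law}.}

\subsection{Performance of the adaptive loop}

\begin{theorem}[Adaptive Rejection]\label{thm:main}
Assume (A1)--(A3), and let the gains in~\eqref{eq:comp} be generated by~\eqref{eq:Z}, \eqref{eq:K}, and~\eqref{eq:theta}. For any initial plant and controller states, every closed-loop solution has the following properties.
\begin{itemize}
\item[(a)] All signals are uniformly bounded.
\item[(b)] There is a constant $c$, depending on the data and the initial conditions, such that
\[
\|y\|_t\le c\,(1+\|y_\theta\|_t)
\]
for all $t\ge0$ and all $|\theta|\le\theta_m$.
\item[(c)] If the ball $|\theta|\le\theta_m$ contains a rejecting vector, then $y$ has finite energy and $y(t)\to0$. In particular, this holds under (C1)--(C3) whenever $\theta_m\ge|\theta^*|$.
\end{itemize}
\end{theorem}
\textit{Proof: see Appendix~\ref{app:main}.}

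We note two implications. (1) Parts (a) and (c) give Theorem~3 of~\cite{CSIG}, and Theorem~\ref{thm:const} gives its Theorem~2. Any rejecting vector in the ball will do, whether or not it is the one that we construct. (2) Parts (a) and (b) do not use (C1)--(C3). When exact rejection is impossible, the long-run mean square of $y$ is still within a constant factor of that of the best constant controller in the ball.

\section{Discussion}
\label{sec:disc}

\subsection{The projection radius}

In~\cite{CSIG}, the requirement $|\theta^*|\le\theta_m$ appears in the proof of Theorem~3 rather than in its statement. It cannot simply be omitted. Applying~\eqref{eq:voc} to~\eqref{eq:z} gives $\limsup|\bar Cz|\le c\theta_m$, with $c$ independent of $\theta_m$. On the other hand, (S2) and~\eqref{eq:ss} below give $d(t_{k+1}^-)-Q_ew_k\to0$. Under (C3), $Q_ew_k\to0$ would force $w_k\to0$, which is false. So $\limsup|d|>0$, and $y=d+\bar Cz$ cannot tend to zero when $\theta_m$ is small enough.

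\subsection{Existence of solutions}

The results above hold for every solution, and solutions do exist for all time. The signals $d$, $Z$, and $K$ do not depend on $\hat\theta$, and~\eqref{eq:z} is linear, so only the discontinuous equation~\eqref{eq:theta} needs comment. An equation with a measurable, locally bounded right-hand side has a Filippov solution, which can be continued as long as it stays bounded~\cite[\S7]{Fil}. Here that solution stays in the ball, because $|\hat\theta|$ cannot increase outside it. On the sphere it satisfies $\dot{\hat\theta}=v-\chi\mu K\hat\theta$ with $\chi\in[0,1]$. At almost every time spent on the sphere we have $\hat\theta^T\dot{\hat\theta}=0$, which forces $\mu=0$ or $\chi=1$. Thus~\eqref{eq:theta} itself holds almost everywhere.

\subsection{Relation to the original argument}

Two assumptions of~\cite{CSIG} are not used here: that $A_c$ and $F_c$ have no common eigenvalue, and that $K(0)$ exceeds a prescribed lower bound. The present proof also completes three steps that are only brief there.
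\begin{enumerate}
\item The regression $d=\phi^T\theta^*$ holds only asymptotically. Its error is $y_{\theta^*}$, which~\eqref{eq:regret} retains.
\item The Lyapunov inequality gives finite energy, and pointwise convergence of a signal with jumps requires the further estimate~\eqref{eq:sup}.
\item The projection is nonexpansive in the norm weighted by $K^{-1}$, but in general not in the Euclidean norm. Inequality~\eqref{eq:speed} uses the weighted norm.
\end{enumerate}

\section{Conclusion}
\label{sec:concl}

We reproved the adaptive rejection theorem of~\cite{CSIG} for known, stable plants with periodic jumps, under its original hypotheses. The proof consists of one zero-output trajectory, the filter identity~\eqref{eq:zeta}, and the comparison~\eqref{eq:regret}. Like the original theorem, it does not cover the varying step times, torque gating, or input clipping that occur in the walking experiments.

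\appendices

\section{An Auxiliary Lemma for Theorem~\ref{thm:const}}

The following statement and its recursion are those of~\cite[Lemma~3]{CSIG}.

\begin{lemma}[Output Assignment]\label{lem:obs}
Let $(F,H)$ be in observable canonical form of order $m$, and let $(A,N)$ be observable with $A$ of size at most $m$. For every $\Psi$ of matching size there are $G$ and $\Sigma$ with
\[
\Sigma A=F\Sigma+GN,\qquad H\Sigma=\Psi.
\]
\end{lemma}

\begin{IEEEproof}
The rows of $N,NA,\dots,NA^{m-1}$ span all row vectors, so $\Psi f(A)=\sum_{i=1}^m g_iNA^{m-i}$ for some matrices $g_i$. Set $\Sigma_1=\Psi$ and $\Sigma_{i+1}=\Sigma_iA+f_i\Psi-g_iN$. Horner's rule gives $\Sigma_{m+1}=0$. By~\eqref{eq:canon}, stacking $\Sigma_1,\dots,\Sigma_m$ and $g_1,\dots,g_m$ gives $\Sigma$ and $G$.
\end{IEEEproof}

Thus, if $\xi$ evolves by $A$ in continuous or discrete time, then $\Sigma\xi$ is a trajectory of the filter $(F,G,H)$ with input $N\xi$ and output $\Psi\xi$.

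\section{Proof of Theorem~\ref{thm:const}}
\label{app:const}

(a) In the coordinates $(x,\eta_c,\eta_j,\eta_d,\tilde e)$, the loop has the form~\eqref{eq:hyb}, with inputs linear in $w$, and it is block upper triangular. The diagonal blocks of its monodromy matrix are $A_de^{A_cT}$, $e^{F_cT}$, $F_j$, $F_d$, and $A_de^{A_cT}$. So it is stable, and (S1) and (S2) apply.

Now suppose that $y\to0$. With $w$ included in the state, the loop is linear and autonomous. The translates $y(\cdot+kT)$, $k\ge0$, on $(t_1,\infty)$ are all outputs of this system, so they span a finite-dimensional space. Translation by $T$ is a linear map of that space, and its powers tend to zero in the supremum norm. Its spectral radius is therefore less than one, and $y$ decays exponentially.

(b) By (a), it suffices to find gains and one trajectory on $t>t_1$ along which $u_c=\Psi_cw$, $u_d^-=\Psi_dw^-$, and $y=0$. We specify its components in turn.

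\emph{Residual.} Put $A=\diag(A_c,S_c)$, $N=[\,C\ \ Q_0\,]$, and $\Gamma=\left[\begin{smallmatrix}\Pi_e\\ I\end{smallmatrix}\right]$. On $I_k$ take
\begin{equation}\label{eq:ss}
\xi=(\tilde e,w)=e^{A(t-t_k)}\Gamma w_k.
\end{equation}
This solves~\eqref{eq:e}, because the jump condition is~\eqref{eq:Pie}. Moreover, $d=N\xi$ and $d(t_{k+1}^-)=Q_ew_k$.

\emph{Continuous phase compensator.} Apply Lemma~\ref{lem:obs} to $(F_c,H_c)$ and $(A,N)$ with $\Psi=[\,0\ \ \Psi_c\,]$, obtaining $G_c$ and $\Sigma_c$. Then $\eta_c=\Sigma_c\xi$ satisfies its flow equation, and $u_c=\Psi_cw$. At $t_{k+1}$ this signal jumps by $\Psi_jw_k$, where $\Psi_j=\Sigma_c(\Gamma S-e^{AT}\Gamma)$.

\emph{Jump and discrete phase compensators.} Apply Lemma~\ref{lem:obs} with the pair $(S,Q_e)$ to $(F_j,H_j)$ with $\Psi=\Psi_j$, and to $(F_d,H_d)$ with $\Psi=\Psi_de^{S_cT}$. This gives $G_j,\Sigma_j$ and $G_d,\Sigma_d$. On $I_k$ take $\eta_j=\Sigma_jw_k$ and $\eta_d=\Sigma_dw_k$. Both satisfy their equations in~\eqref{eq:comp}, since $w_{k+1}=Sw_k$ and $d(t_{k+1}^-)=Q_ew_k$. Their outputs at $t_{k+1}^-$ are
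\[
H_j\eta_j=\Psi_jw_k,\qquad u_d=\Psi_de^{S_cT}w_k=\Psi_dw(t_{k+1}^-).
\]
The first is exactly the jump that $\eta_c$ requires.

\emph{Plant.} With these inputs, \eqref{eq:reg} shows that $x=\Pi_cw$ solves~\eqref{eq:plant} with $y=0$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:law}}
\label{app:law}

\emph{Covariance.} Work on the maximal interval on which $K$ exists and is positive definite. Put $W=K^{-1}$, $U=W-I/\bar\sigma$, and $L=\gamma I+\beta(W+I/\bar\sigma)$. Since $\delta=\gamma/\bar\sigma+\beta/\bar\sigma^2$, equation~\eqref{eq:K} becomes
\[
\dot W=\dot U=\alpha\phi\phi^T/\nu-LU,\qquad LU=UL.
\]
Let $J$ be the invertible solution of $\dot J=JL/2$, $J(0)=I$. Then $\frac{d}{dt}(JUJ^T)=\alpha J\phi\phi^TJ^T/\nu\ge0$. As $U(0)\ge0$, we get $U\ge0$, and hence $LU\ge0$. Therefore
\begin{equation}\label{eq:W}
W\ge I/\bar\sigma,\qquad\dot W\le\alpha\phi\phi^T/\nu.
\end{equation}
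These inequalities bound both $K$ and $K^{-1}$ on finite intervals, so the maximal interval is $[0,\infty)$.

\emph{Projection.} Outside the ball, $\hat\theta^T\dot{\hat\theta}=\min\{\hat\theta^Tv,0\}\le0$, so $|\hat\theta|\le\theta_m$ for all time. Using~\eqref{eq:W}, the definition of $\mu$, and $\phi^TK\phi\le\nu I$ with $\nu\ge1$, we obtain
\begin{equation}\label{eq:speed}
\begin{aligned}
|\dot{\hat\theta}|^2/\bar\sigma&\le\dot{\hat\theta}^TW\dot{\hat\theta}=v^TWv-\mu\hat\theta^Tv\\
&\le v^TWv\le\alpha^2|p|^2.
\end{aligned}
\end{equation}
This proves~\eqref{eq:bounds}.

\emph{Comparison.} Fix $|\theta|\le\theta_m$, and put $\tilde\theta=\hat\theta-\theta$ and $V=\tilde\theta^TW\tilde\theta$. If $\mu>0$, then $|\hat\theta|\ge|\theta|$, so $\mu\tilde\theta^T\hat\theta\ge0$ in all cases. By~\eqref{eq:theta} and~\eqref{eq:W},
\begin{align*}
\dot V&\le\frac{\alpha}{\nu}\Big(|\phi^T\tilde\theta|^2+2p^T\phi^T\tilde\theta\Big)-2\mu\tilde\theta^T\hat\theta\\
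&\le\frac{\alpha}{\nu}\Big(|y_\theta|^2-|p|^2\Big),
\end{align*}
because $p+\phi^T\tilde\theta=y_\theta$. The function $V$ is nonnegative and does not jump, and $V(0)\le4\theta_m^2|K(0)^{-1}|$. Integrating and using $\nu\ge1$ gives~\eqref{eq:regret}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

(a) Applying (S1) to~\eqref{eq:e} and then to~\eqref{eq:Z} bounds $\tilde e$, $d$, $Z$, and $\phi$. Lemma~\ref{lem:law} bounds $K$ and $\hat\theta$, hence also $\nu$, $p$, and $\dot{\hat\theta}$. Applying (S1) to~\eqref{eq:z} bounds $z$. This bounds $u_c$, $u_d$, $x=\hat x+\tilde e+E_cw$, and $y$. By~\eqref{eq:plant}, $\dot y$ is bounded between events.

(b) Since $\nu$ is bounded, \eqref{eq:regret} gives $\|p\|_t\le c_1(1+\|y_\theta\|_t)$, with $c_1$ independent of $t$ and $\theta$. By~\eqref{eq:bounds}, the input $Z\dot{\hat\theta}$ of~\eqref{eq:zeta} is at most a constant times $|p|$. So (S3) gives $\|\zeta\|_t\le c_2(1+\|p\|_t)$. The claim follows from $y=p+\bar C\zeta$.

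(c) Take a rejecting $\theta$ in the ball. By~\eqref{eq:ytheta} and Theorem~\ref{thm:const}(a), $y_\theta$ decays exponentially. Part (b) then gives $\int_0^\infty|y|^2<\infty$. On each phase, $|y|^2$ exceeds its mean by at most its total variation, so
\begin{equation}\label{eq:sup}
\sup_{I_k}|y|^2\le\frac1T\int_{I_k}|y|^2+2\int_{I_k}|y|\,|\dot y|.
\end{equation}
The first term tends to zero as $k\to\infty$. So does the second, by the Cauchy--Schwarz inequality and the bound on $\dot y$. Hence $y(t)\to0$. The last assertion of (c) follows from Theorem~\ref{thm:const}(b). \hfill$\blacksquare$

\end{document}
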